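\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\CL}{\mathrm{cl}}
\newcommand{\Ind}{\underline{N}}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem*{proc}{Procedure CEA}

\title{\LARGE\bf A short robustness proof for iterative approximate
  eigenvector assignment in single-input switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Haimovich and Braslavsky gave an algorithm that designs state
  feedback for a single-input discrete-time switched system by
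  assigning one approximate common eigenvector at a time. Their main
  theorem starts from controllable subsystems that feedback can make
  stable and simultaneously triangularisable. It says that, on all
  sufficiently close data, the algorithm returns a nearly
  triangularisable closed loop with a common quadratic Lyapunov
  function. Here the algorithm works over the complex numbers, its two
  tolerances are small enough, and its minimisations are global. We
  give a short proof of the full theorem, using one estimate derived
  from Ackermann's formula and one convergent subsequence. The proof
  also gives explicit ranges for both tolerances.
\end{abstract}

\section{Introduction}

This paper concerns the single-input switched system
\begin{equation*}
  x_{k+1} = A_{i(k)}x_k + B_{i(k)}u_k,\qquad
  i(k)\in\Ind := \{1,\ldots,N\},
\end{equation*}
where $A_i\in\C^{n\times n}$ and $B_i\in\C^{n\times 1}$. Under the
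mode-dependent feedback $u_k=K_{i(k)}x_k$ it becomes
\begin{equation}
  \label{eq:cl}
  x_{k+1} = A^\CL_{i(k)}x_k,\qquad A_i^\CL = A_i+B_iK_i.
\end{equation}
The design goal is a common quadratic Lyapunov function (CQLF), that
is, a form $x^*Xx$ with $X=X^*>0$ and $X-(A_i^\CL)^*XA_i^\CL>0$ for all
$i$. A CQLF makes (\ref{eq:cl}) exponentially stable under arbitrary
switching. If the $A_i^\CL$ are real, $X$ can be replaced by its real
part.

Stable matrices that generate a solvable Lie algebra have a CQLF; see
\cite{MMK,LHM} for continuous time and \cite{Theys} for discrete
time. Haimovich, Braslavsky and Felicioni \cite{HBF09,HBF11} showed
that gains producing this structure, if there are any, can be found by
repeatedly assigning a common eigenvector and lowering the state
dimension. Since small perturbations can destroy solvability,
Haimovich and Braslavsky \cite{HB10} replaced exact assignment by a
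constrained least-squares problem. Their main result
\cite[Theorem~3]{HB10} is that, with small enough tolerances, the new
algorithm succeeds near every controllable single-input system for
which the exact problem has a solution.

Later papers address different questions. These include generic
feasibility of the exact problem when there are many inputs
\cite{HB11}, robust Lie-algebraic conditions for systems without
inputs \cite{ABL}, and assignment of a whole common eigenbasis, exactly
\cite{HGWTR} or approximately \cite{GSHW}. We know of no proof of
\cite[Theorem~3]{HB10} other than the original one.

That proof takes the exact design theorem of \cite{HBF09} as given,
establishes a perturbation theorem for one iteration, and chains it
through the iterations. It must also keep the assignable eigenvectors
away from the input directions, uniformly over all earlier choices. For
this it shows that certain nested infima are positive, by means of
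upper semicontinuous set-valued maps and a theorem on marginal
functions.

Our contribution is a shorter proof, which uses no result of
\cite{HBF09,HBF11,HB10}. Seen in the original state space, the
algorithm builds a chain of subspaces, and its constraints and cost are
distances to these subspaces. The uniform separation then follows from
a few lines of algebra, with an explicit constant. Moreover, a whole
run of the algorithm can be passed to the limit at once, so no error
has to be propagated from one iteration to the next. Beyond elementary
linear algebra and compactness we need only Lie's theorem, which
translates the hypothesis into matrix terms.

Several ingredients come from earlier work. Comparing the computed
minimiser with an exact, strictly feasible vector is an idea of
\cite{HB10}. The fact that earlier exact choices never obstruct later
ones is due to \cite{HBF09,HBF11}; we derive it by the usual argument
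that triangularisability passes to quotients (see \cite{RR}). The
identities behind Lemma~\ref{lem:ack} are those of Ackermann
\cite{Ack} and of Ackermann and Utkin \cite{AU}. The CQLF comes from
the classical diagonal scaling of a triangular matrix
\cite[\S5.6]{HJ}.

Section~\ref{sec:design} recalls the algorithm and rewrites it in terms
of distances. Section~\ref{sec:main} contains the separation estimate
and the theorem. An example follows in Section~\ref{sec:example}, and
conclusions in Section~\ref{sec:concl}. The Appendix proves the
theorem.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm,
$M^*$ for the adjoint of $M$, $\rho(M)$ for its spectral radius, and
$\dist(x,\V)$ for the distance from $x$ to a subspace $\V$. Conditions
involving the index $i$ are meant for all $i\in\Ind$.

\section{Feedback Control Design}
\label{sec:design}

By Lie's theorem and its elementary converse \cite{EW}, a set of
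complex square matrices generates a solvable Lie algebra if and only if
some basis makes all of them upper triangular. By the Gram--Schmidt
process, this basis can be taken orthonormal. The algorithm of
\cite{HB10} looks for such a basis $q_1,\ldots,q_n$ together with the
gains.

\subsection{The algorithm}

\begin{algo}[\cite{HB10}]
  \label{alg:main}
  The inputs are $A_i$, $B_i\ne0$ and tolerances $0<\epsilon_c<1$,
  $\epsilon_d>0$. Put $A_i^1=A_i$, $B_i^1=B_i$, $K_i^0=0$ and
  $T_1=\id$. For $\ell=1,\ldots,n$:
  \begin{enumerate}[1.]
  \item Obtain a unit vector $v^\ell\in\C^{n-\ell+1}$ and rows
    $F_i^\ell$ from Procedure CEA below. Stop if it fails.
  \item Put $q_\ell=T_\ell v^\ell$ and
    $K_i^\ell=K_i^{\ell-1}+F_i^\ell T_\ell^*$.
  \item If $\ell<n$, choose $U_{\ell+1}$ with $[v^\ell\,|\,U_{\ell+1}]$
    unitary, and put
    \begin{equation*}
      T_{\ell+1}=T_\ell U_{\ell+1},\quad
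      A_i^{\ell+1}=U_{\ell+1}^*(A_i^\ell+B_i^\ell F_i^\ell)U_{\ell+1},\quad
      B_i^{\ell+1}=U_{\ell+1}^*B_i^\ell.
    \end{equation*}
  \end{enumerate}
  The output is $K_i=K_i^n$.
\end{algo}

Induction on $\ell$ shows that $[q_1|\cdots|q_{\ell-1}|T_\ell]$ is
unitary and that
\begin{equation}
  \label{eq:compress}
  A_i^\ell=T_\ell^*(A_i+B_iK_i^{\ell-1})T_\ell,\qquad
  B_i^\ell=T_\ell^*B_i.
\end{equation}
We write $\V_\ell=\mathrm{span}\{q_1,\ldots,q_\ell\}$ and $\V_0=\{0\}$.

\subsection{Approximate common eigenvector assignment}

\begin{proc}[\cite{HB10}]
  If $\ell<n$, let
  \begin{equation*}
    E_i(v)=(vv^*-\id)A_i^\ell,\quad H_i(v)=(vv^*-\id)B_i^\ell,\quad
    M_i(v)=-\frac{H_i(v)^*E_i(v)}{\|H_i(v)\|^2}.
  \end{equation*}
  Return a global minimiser $v^\ell$ of
  $J(v)=\sum_i\|[E_i(v)+H_i(v)M_i(v)]v\|^2$ over the unit vectors with
  \begin{equation}
    \label{eq:constr}
    \dist(v,\C B_i^\ell)\ge\epsilon_d,\qquad
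    \|[A_i^\ell+B_i^\ell M_i(v)]v\|\le1-\epsilon_c,
  \end{equation}
  together with $F_i^\ell=M_i(v^\ell)$. Fail if no unit vector
  satisfies (\ref{eq:constr}).

  If $\ell=n$, return $v^n=1$ and any scalars $F_i^n$ with
  $|A_i^n+B_i^nF_i^n|\le1-\epsilon_c$.\footnote{This is the property of
    $F_i^n$ used in the proof in \cite{HB10}. The pseudocode there
    omits a factor $(B_i^n)^{-1}$ in front of the selected closed-loop
    value.}
\end{proc}

A \emph{run} is an execution of Algorithm~\ref{alg:main} with any
choice of the minimisers, the $U_{\ell+1}$ and the $F_i^n$. The gains
may be complex. A variant that forces real gains is mentioned but not
specified in \cite{HB10}, and we do not consider it.

We now describe iteration $\ell<n$ in the original coordinates. Let
$\V=\V_{\ell-1}$. For a unit vector $q\perp\V$, let $\W=\V+\C q$ and let
$\Pi$ be the orthogonal projector onto $\W^\perp$. If $B_i\notin\W$,
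the line $A_iq+\C B_i$ has a unique point nearest to $\W$, namely
\begin{equation}
  \label{eq:z}
  z_i(q)=A_iq-B_i\,\frac{B_i^*\Pi A_iq}{\|\Pi B_i\|^2}.
\end{equation}
We call $q$ \emph{admissible} if
\begin{equation}
  \label{eq:adm}
  \dist(B_i,\W)\ge\epsilon_d\,\dist(B_i,\V)>0,\qquad
  \dist(z_i(q),\V)\le1-\epsilon_c,
\end{equation}
and define its \emph{cost} as $\J(q)=\sum_i\dist(z_i(q),\W)^2$.

\begin{lemma}
  \label{lem:geo}
  Suppose that a run reaches iteration $\ell$.
  \begin{enumerate}[i)]
  \item If $\ell<n$, the iteration succeeds if and only if there is an
    admissible vector. In that case $q_\ell$ is an admissible vector of
    least cost, and $(A_i+B_iK_i^\ell)q_\ell=z_i(q_\ell)$. If $\ell=n$,
    the iteration always succeeds.
  \item If the iteration succeeds, then $K_i^\ell$ agrees with
    $K_i^{\ell-1}$ on $\V_{\ell-1}$, and
    \begin{equation}
      \label{eq:bounds}
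      \dist\big((A_i+B_iK_i^\ell)q_\ell,\V_{\ell-1}\big)\le1-\epsilon_c,
      \qquad
      |K_i^\ell q_\ell|\le\frac{1+\|A_i\|}{\epsilon_d^{\ell-1}\|B_i\|}.
    \end{equation}
  \end{enumerate}
\end{lemma}

\begin{proof}
  The unit vectors orthogonal to $\V$ are the vectors $q=T_\ell v$ with
  $\|v\|=1$. For every vector $x$ and, by (\ref{eq:compress}), every
  scalar $f$,
  \begin{gather}
    \label{eq:dict1}
    \|T_\ell^*x\|=\dist(x,\V),\qquad
    \|(vv^*-\id)T_\ell^*x\|=\dist(x,\W),\\
    \label{eq:dict2}
    A_i^\ell v+B_i^\ell f=T_\ell^*\big[A_iq+B_i(K_i^{\ell-1}q+f)\big].
  \end{gather}
  Also $\|H_i(v)\|=\dist(v,\C B_i^\ell)\|B_i^\ell\|$, since both sides
  have square $\|B_i^\ell\|^2-|v^*B_i^\ell|^2$. By (\ref{eq:dict1}),
  this reads $\dist(B_i,\W)=\dist(v,\C B_i^\ell)\,\dist(B_i,\V)$.
  Applied to the earlier iterations, it gives
  \begin{equation}
    \label{eq:Bpos}
    \|B_i^\ell\|=\dist(B_i,\V)\ge\epsilon_d^{\ell-1}\|B_i\|>0.
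  \end{equation}
  In particular, iteration $n$ cannot fail.

  Let $\ell<n$. The same identity shows that the first constraints in
  (\ref{eq:constr}) and (\ref{eq:adm}) are equivalent. When they hold,
  $f=M_i(v)v$ minimises $\|E_i(v)v+H_i(v)f\|$, which is the distance
  from the bracket in (\ref{eq:dict2}) to $\W$. For this $f$ the
  bracket is therefore $z_i(q)$. Hence the second constraints are
  equivalent too, and $J(v)=\J(q)$. The admissible set is compact and
  $\J$ is continuous on it, so a minimiser exists if the set is
  nonempty.

  For any $\ell\le n$, taking $v=v^\ell$ and $f=F_i^\ell v^\ell$ makes
  the bracket equal to $(A_i+B_iK_i^\ell)q_\ell$. This completes i) and
  gives the first bound in (\ref{eq:bounds}). That bound implies
  $|K_i^\ell q_\ell|\,\dist(B_i,\V)\le1+\|A_i\|$, and (\ref{eq:Bpos})
  gives the second. Finally, $K_i^\ell-K_i^{\ell-1}=F_i^\ell T_\ell^*$
  vanishes on $\V$.
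\end{proof}

\section{Main Results}
\label{sec:main}

Controllability enters only through the next lemma. For a controllable
single-input pair $(A,B)$, let $y$ be the last row of
$[B\,|\,AB\,|\cdots|\,A^{n-1}B]^{-1}$, and put
\begin{equation*}
  \mu(A,B)=\|y\|\,(1+\|A\|)^{n-1}.
\end{equation*}

\begin{lemma}
  \label{lem:ack}
  Let $(A,B)$ be a controllable single-input pair,
  $K\in\C^{1\times n}$ and $C=A+BK$.
  \begin{enumerate}[i)]
  \item If $\W\ne\C^n$ is a $C$-invariant subspace on which the
    eigenvalues of $C$ have modulus at most $1$, then
    $\dist(B,\W)\ge1/\mu(A,B)$.
  \item If $\rho(C)\le1$, then $\|K\|\le(1+\|A\|)\,\mu(A,B)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  We have $yA^rB=0$ for $0\le r<n-1$ and $yA^{n-1}B=1$. By induction,
  \begin{equation*}
    yC^r=yA^r\quad(0\le r<n),\qquad yC^n=yA^n+K.
  \end{equation*}

  i) Multiply the characteristic polynomial of $C|_\W$ by a power of
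  the variable to obtain a monic polynomial $p$ of degree $n-1$. The
  row $h=yp(C)=yp(A)$ vanishes on $\W$ by the Cayley--Hamilton theorem,
  and $hB=1$. The roots of $p$ have modulus at most $1$, so factoring
  $p(A)$ gives $\|h\|\le\mu(A,B)$. Hence
  $1=h(B-x)\le\mu(A,B)\|B-x\|$ for every $x\in\W$.

  ii) The characteristic polynomial $\chi$ of $C$ satisfies
  $0=y\chi(C)=y\chi(A)+K$, and $\|\chi(A)\|\le(1+\|A\|)^n$.
\end{proof}

We keep the terminology of \cite{HB10}.

\begin{defn}
  Rows $K_i\in\C^{1\times n}$ are \emph{compatible} with
  $\Z=\{(A_i,B_i):i\in\Ind\}$ if the matrices $A_i+B_iK_i$ have
  spectral radius less than $1$ and generate a solvable Lie algebra. If
  such rows exist, $\Z$ is called \emph{SLASF} (solvable Lie algebra
  with stability by feedback).
\end{defn}

\begin{thm}
  \label{thm:main}
  Let $\hat\Z=\{(\hat A_i,\hat B_i):i\in\Ind\}$ be a SLASF set of
  controllable single-input pairs. Take any rows $G_i$ compatible with
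  $\hat\Z$, and define the positive numbers
  \begin{equation}
    \label{eq:stars}
    \epsilon_c^\star=1-\max_i\rho(\hat A_i+\hat B_iG_i),\qquad
    \epsilon_d^\star=\min_i\frac{1}{\mu(\hat A_i,\hat B_i)\,\|\hat B_i\|}.
  \end{equation}
  Fix $0<\epsilon_c<\epsilon_c^\star$ and
  $0<\epsilon_d<\epsilon_d^\star$.
  \begin{enumerate}[i)]
  \item For each $\epsilon>0$ there is $\delta>0$ with the following
    property. If
    \begin{equation}
      \label{eq:delta}
      \|A_i-\hat A_i\|<\delta,\qquad\|B_i-\hat B_i\|<\delta,
    \end{equation}
    then every run of Algorithm~\ref{alg:main} on
    $A_i,B_i,\epsilon_c,\epsilon_d$ succeeds, and there are rows
    $\hat K_i$ compatible with $\hat\Z$, depending on the data and the
    run, such that $\hat A_i^\CL=\hat A_i+\hat B_i\hat K_i$ satisfies
    $\rho(\hat A_i^\CL)\le1-\epsilon_c$ and
    \begin{equation}
      \label{eq:close}
      \|A_i^\CL-\hat A_i^\CL\|<\epsilon.
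    \end{equation}
  \item There is $\epsilon>0$ such that any matrices $A_i^\CL$ have a
    CQLF if they satisfy (\ref{eq:close}) for some compatible
    $\hat K_i$ with $\rho(\hat A_i^\CL)\le1-\epsilon_c/2$. In
    particular, the closed loop computed by Algorithm~\ref{alg:main}
    has a CQLF whenever (\ref{eq:delta}) holds with a $\delta$ that
    corresponds to this $\epsilon$ in i).
  \end{enumerate}
\end{thm}

Theorem~\ref{thm:main} contains \cite[Theorem~3]{HB10}, whose part i)
has the weaker bound $1-\epsilon_c/2$. The threshold
$\epsilon_c^\star$ is the one found in the proof in \cite{HB10}, while
the formula for $\epsilon_d^\star$ replaces the nested infima used
there.

The proof is in the Appendix. For i), we let the data tend to $\hat\Z$
and take a limit of the computed bases. At each iteration $\ell<n$ the
limit problem has a strictly admissible vector of zero cost, which
forces the computed costs to tend to zero. The limit basis thus
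triangularises exactly. In ii), the same $\epsilon$ has to serve for
all the $\hat K_i$, since these vary with the data.
Lemma~\ref{lem:ack}~ii) provides this uniformity.

\section{Example}
\label{sec:example}

We evaluate (\ref{eq:stars}) for the system of \cite[\S4.2]{HB10},
\begin{equation*}
  \hat A_1=\begin{bmatrix}1/2&\alpha\\0&1/2\end{bmatrix},\quad
  \hat B_1=\begin{bmatrix}0\\1\end{bmatrix},\qquad
  \hat A_2=\begin{bmatrix}1/2&0\\\alpha&1/2\end{bmatrix},\quad
  \hat B_2=\begin{bmatrix}1\\0\end{bmatrix},
\end{equation*}
with $1/2\le\alpha<3/2$. The gains $G_1=-[1/2,\ 1/2+\alpha]$ and
$G_2=-[1/2+\alpha,\ 1/2]$ give both closed-loop matrices the
eigenvector $(1,-1)^T$ and the eigenvalues $1/2-\alpha$ and $0$. They
are therefore compatible, and $\epsilon_c^\star=3/2-\alpha$. In both
modes $\|y\|=1/\alpha$ and $\|\hat A_i\|\le1/2+\alpha$, so
$\epsilon_d^\star\ge\alpha/(3/2+\alpha)\ge1/4$.

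Here the range of $\epsilon_c$ cannot be enlarged. An admissible $q$ at
the first iteration is a multiple of $(1,s)^T$ with $s\ne0$. Since $q$
and $\hat B_i$ span $\C^2$, we have $z_i(q)=\lambda_iq$, where
$\lambda_1=1/2+\alpha s$ and $\lambda_2=1/2+\alpha/s$. One of these has
modulus at least $\alpha-1/2$, so the algorithm fails if
$\epsilon_c>3/2-\alpha$. At $\epsilon_c=\epsilon_c^\star$, any increase
of $\alpha$ thus causes failure. For $\alpha=1.4999$ the threshold is
$10^{-4}$. This agrees with the computations in \cite{HB10}, which fail
at $\epsilon_c=10^{-4}$ and succeed at $\epsilon_c=10^{-5}$.

\section{Conclusions}
\label{sec:concl}

The robustness theorem of Haimovich and Braslavsky follows from one
compactness argument, once each input vector is known to stay away from
all proper, stable, closed-loop invariant subspaces. Ackermann's
identities give this separation explicitly. Like the original proof,
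ours treats only single-input systems and global minimisers, and it
gives no value for $\delta$.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}~i)}

Suppose that the assertion is false for some $\epsilon>0$. Then there
is a sequence of data $(A_i,B_i)\to(\hat A_i,\hat B_i)$, with
$B_i\ne0$, and for each term a run that either fails or has an output
for which the required $\hat K_i$ do not exist. We omit the sequence
index; all limits are taken along this sequence.

\paragraph{The limit of the runs.}
Pass to a subsequence on which every run completes the same number
$m\in\{0,\ldots,n\}$ of iterations. By Lemma~\ref{lem:geo}~ii), the
scalars $K_i^mq_\ell=K_i^\ell q_\ell$, $\ell\le m$, are bounded. We may
thus assume that they converge and that $q_\ell\to\hat q_\ell$. The
$\hat q_\ell$ are orthonormal, so there are rows $\hat K_i$ with
$\hat K_i\hat q_\ell=\lim K_i^mq_\ell$. Put
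\begin{equation*}
  C_i=A_i+B_iK_i^m,\qquad \hat C_i=\hat A_i+\hat B_i\hat K_i,\qquad
  \hat\V_\ell=\mathrm{span}\{\hat q_1,\ldots,\hat q_\ell\}.
\end{equation*}
The projector $\sum_{r\le\ell}q_rq_r^*$ onto $\V_\ell$ converges to the
projector onto $\hat\V_\ell$, so distances to these subspaces pass to
the limit. With (\ref{eq:bounds}) we obtain
\begin{equation}
  \label{eq:limit}
  C_iq_\ell\to\hat C_i\hat q_\ell,\qquad
  \dist(\hat C_i\hat q_\ell,\hat\V_{\ell-1})\le1-\epsilon_c
  \qquad(1\le\ell\le m).
\end{equation}
We prove by induction on $\ell=0,\ldots,n$ that
\begin{equation}
  \label{eq:ind}
  m\ge\ell\quad\text{and}\quad\hat C_i\hat\V_r\subset\hat\V_r
  \text{ for all }r\le\ell.
\end{equation}
When (\ref{eq:ind}) holds, the restriction of $\hat C_i$ to
$\hat\V_\ell$ is upper triangular in the basis
$\hat q_1,\ldots,\hat q_\ell$. By (\ref{eq:limit}), its diagonal
entries have modulus at most $1-\epsilon_c$.

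The case $\ell=0$ is trivial. So is the step from $n-1$ to $n$, because
iteration $n$ cannot fail and $\hat\V_n=\C^n$. Let $1\le\ell<n$, assume
(\ref{eq:ind}) for $\ell-1$, and write $\hat\V=\hat\V_{\ell-1}$.

\paragraph{A strictly admissible vector of zero cost.}
Take a basis in which all the $\hat A_i+\hat B_iG_i$ are upper
triangular, and let $g$ be its first vector outside $\hat\V$. The
preceding basis vectors lie in $\hat\V$, so
\begin{equation*}
  (\hat A_i+\hat B_iG_i)g\in\lambda_ig+\hat\V,\qquad
  \text{with }|\lambda_i|\le1-\epsilon_c^\star.
\end{equation*}
Choose a row $L_i$ that agrees with $\hat K_i$ on $\hat\V$ and with
$G_i$ at $g$. Then $D_i=\hat A_i+\hat B_iL_i$ agrees with $\hat C_i$ on
$\hat\V$, and $D_i-\lambda_i\id$ maps $\hat\W=\hat\V+\C g$ into
$\hat\V$. Thus $\hat\W$ is a $D_i$-invariant subspace of dimension
$\ell<n$, on which the eigenvalues of $D_i$ have modulus less than
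$1$. Lemma~\ref{lem:ack}~i) gives
\begin{equation}
  \label{eq:strict1}
  \dist(\hat B_i,\hat\W)\ge\epsilon_d^\star\|\hat B_i\|
  >\epsilon_d\,\dist(\hat B_i,\hat\V)>0,
\end{equation}
where the last inequality holds because $\hat\V\subset\hat\W$.

Let $\hat w\in\hat\W$ be a unit vector orthogonal to $\hat\V$. The
point $\hat z_i=D_i\hat w$ lies on the line
$\hat A_i\hat w+\C\hat B_i$ and in $\lambda_i\hat w+\hat\V$. Hence
\begin{equation}
  \label{eq:strict2}
  \dist(\hat z_i,\hat\V)=|\lambda_i|<1-\epsilon_c,\qquad
  \dist(\hat z_i,\hat\W)=0.
\end{equation}
In particular, $\hat z_i$ is the point of that line nearest to
$\hat\W$, so it is given by (\ref{eq:z}) with the hatted data.

\paragraph{Comparison with the computed vector.}
Project $\hat w$ orthogonally onto $\V_{\ell-1}^\perp$ and normalise.
Far enough along the sequence this defines a unit vector
$w\perp\V_{\ell-1}$, and $w\to\hat w$. By (\ref{eq:strict1}), the
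denominator in (\ref{eq:z}) for $q=w$ has a positive limit, so
$z_i(w)\to\hat z_i$. The strict inequalities in (\ref{eq:strict1}) and
(\ref{eq:strict2}) show that $w$ is eventually admissible, and the last
equality in (\ref{eq:strict2}) shows that $\J(w)\to0$. By
Lemma~\ref{lem:geo}~i), we have $m\ge\ell$ and
\begin{equation*}
  \sum_i\dist(C_iq_\ell,\V_\ell)^2=\J(q_\ell)\le\J(w)\to0.
\end{equation*}
Therefore $\hat C_i\hat q_\ell\in\hat\V_\ell$, and the induction is
complete.

\paragraph{The contradiction.}
By (\ref{eq:ind}) for $\ell=n$, all runs in the subsequence succeed,
and the $\hat C_i$ are upper triangular in a common basis, with
$\rho(\hat C_i)\le1-\epsilon_c$. So the $\hat K_i$ are compatible with
$\hat\Z$. By (\ref{eq:limit}),
$A_i^\CL=\sum_\ell C_iq_\ell q_\ell^*\to\hat C_i$. Hence
(\ref{eq:close}) eventually holds, contrary to the choice of the runs.
\qed

\subsection{Proof of Theorem~\ref{thm:main}~ii)}

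By Lemma~\ref{lem:ack}~ii) there is $R\ge1$, depending only on
$\hat\Z$, such that $\|\hat A_i^\CL\|\le R$ for all compatible
$\hat K_i$. Put
\begin{equation*}
  t=\frac{\epsilon_c}{4nR},\qquad
  \epsilon=\frac{\epsilon_c\,t^{n-1}}{4}.
\end{equation*}
Given compatible $\hat K_i$ with $\rho(\hat A_i^\CL)\le1-\epsilon_c/2$,
choose a unitary $U$ that makes every $U^*\hat A_i^\CL U$ upper
triangular, and let $S=U\,\mathrm{diag}(1,t,\ldots,t^{n-1})$. Then
$S^{-1}\hat A_i^\CL S$ is upper triangular. Its diagonal entries have
modulus at most $1-\epsilon_c/2$, and its other entries have modulus at
most $tR$. Since $\|S\|\,\|S^{-1}\|=t^{1-n}$, inequality
(\ref{eq:close}) gives
\begin{equation*}
  \|S^{-1}A_i^\CL S\|<1-\frac{\epsilon_c}{2}+ntR+t^{1-n}\epsilon=1.
\end{equation*}
Thus $\|S^{-1}x\|^2$ is a CQLF. \qed

\end{document}
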